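\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Or}{\mathrm{O}(2)}
\newcommand{\ind}{\mathbf{1}}

\title{When On-Policy Imitation of a Centralized Expert\\ Keeps Decentralized Swarms Connected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized flocking controllers are often learned by imitating a centralized expert. The expert uses the mean velocity of the whole flock, which no agent observes, so the imitation loss can remain large however well the pupil is trained. We prove closed-loop guarantees that do not need a small loss. We consider the unclamped expert of Tanner et al., initial conditions with velocity spread $V$ that are connected and separated with a margin $s$, and horizons over which the potential forces use at most half of this margin. First, we add two local features to the output of an arbitrary bounded network. For time steps $\tau\le1/N$, at every stationary point of the on-policy loss, a flock of $N$ agents loses connectivity or separation with probability $O(V^2/(Ns^2))$. Second, we compute the labels from the initial mean velocity, which the expert conserves. An on-policy minimizer over all equivariant functions of $O(\log N)$ local features then needs a margin of only $O(V/\kappa+V\tau\log N)$, where $\kappa\le1/\tau$ is the expert's gain. If the potential acts only below the separation distance, this pupil flocks asymptotically with high probability. The logarithm is sharp on an example where a minimizer of the behavior cloning loss already fails at a fixed flock size. Finally, online gradient descent attains both finite-horizon guarantees, up to a degree factor in the second margin, with polynomially many episodes.
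\end{abstract}

\section{Introduction}

A large fleet of robots has to coordinate through short-range communication. Flocking is the standard test of this ability: the agents should match velocities, stay together and avoid collisions \cite{reynolds}. Controllers that see the whole flock can achieve this \cite{tanner,cucker}. When Tanner et al.\ restrict their controller to a communication radius, their guarantee assumes that the communication graph never disconnects \cite{tanner}. Connectivity can also be enforced by hand, for example with potentials that blow up as a link is about to break \cite{zavlanos}.

Tolstaya et al.\ \cite{tolstaya} instead train a time-delayed aggregation graph neural network (TDAGNN) to imitate the centralized controller. They use DAgger \cite{dagger}, in which the expert labels states that the pupil visits. Transue and Wang \cite{tw} build a rotation equivariant version (ETDAGNN), and Honor et al.\ \cite{honor} train a frame-independent network in the same way. In simulation, such pupils keep together flocks that the truncated controller loses. Transue and Wang also bound the generalization gap of the imitation loss, after replacing DAgger with a form of behavior cloning. This leaves three questions. (1) Why should minimizing the imitation loss keep a flock together? (2) For how large a flock does it do so? (3) Does it matter whose trajectories are used for training?

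The difficulty is that \textbf{the expert is not realizable}. It steers toward the mean velocity of the flock, and a link can break long before enough information has arrived to determine this mean. The guarantee for DAgger contains the smallest loss in the policy class \cite{dagger}, which here can be nearly the loss of doing nothing (Section~\ref{sec:floor}). Swamy et al.\ \cite{swamy22} treat experts with hidden information, but they match time-averaged performance under the assumption that early mistakes can be recovered from. A flock that has split may never reunite.

Our approach rests on translation invariance. The mean velocity enters every agent's label in the same way, so it cancels across a link. The length of a link responds only to the \emph{difference} of two imitation errors, \emph{summed} over time. We show that the optimality conditions of on-policy least squares keep this sum bounded even when the errors themselves are large.

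The closest earlier arguments come from agreement theory. Agents who exchange conditional expectations come to agree \cite{aumann,borkar}, and their squared disagreements are controlled by a telescoping sum of squared errors \cite{aaronson}. Collina et al.\ \cite{collina} and Kearns et al.\ \cite{kearns} show that calibration, or orthogonality of least-squares residuals, is enough for this argument, and we use their idea. On its own, it bounds the disagreement summed over $T$ steps by $O(\sqrt T)$. Cohesion needs a bound that is uniform in $T$ and holds on all links at once, on a graph that the pupil itself changes. We obtain one by testing the residual against the accumulated disagreement, and by a level-crossing iteration in the style of John and Nirenberg \cite{jn}. The general principle that suitable moments of the residual govern closed-loop performance appears in \cite{swamy21}, where the moments are matched by adversarial training.

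\section{Our contributions}

To our knowledge, these are the first guarantees of connectivity and separation that follow from optimality conditions of the imitation loss and do not involve its value. They concern the unclamped expert, rollouts driven by the pupil, and the initial conditions and horizons of Assumption~\ref{ass}. The initial positions and velocities may be arbitrarily correlated.
\begin{itemize}
\item For any bounded network with two added local features, we bound the failure probability at every stationary point of the on-policy loss. For the gain $\kappa=N$ of Tanner et al.\ and a fixed margin, the bound is $O(1/N)$ (Theorem~\ref{thm:stationary}).
\item With labels computed from the initial mean velocity, we show that a pupil of sufficiently small \emph{excess} risk holds exponentially many agents together. A pupil of zero excess risk flocks asymptotically with high probability, provided the potential acts only below the separation distance (Theorem~\ref{thm:ideal}).
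\item We give versions of both finite-horizon results for online gradient descent, with no assumption that training converges (Theorem~\ref{thm:ogd}).
\item We show by example that the exponential size is sharp for the best-informed pupil, and that behavior cloning has no such guarantee (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:bg} sets up flocking and imitation learning. Section~\ref{sec:features} introduces the link features and two deterministic lemmas. Section~\ref{sec:analysis} states the guarantees, and Section~\ref{sec:examples} examines their limits. The proofs are in the appendix.

\section{Background}\label{sec:bg}

\subsection{Flock representation and definitions}
There are $N\ge2$ agents in $\R^2$. At steps $t=0,1,\dots$ of length $\tau$, they choose accelerations $a_i(t)$ and move by
\[
x_i(t+1)=x_i(t)+\tau v_i(t)+\tfrac12\tau^2a_i(t),\qquad v_i(t+1)=v_i(t)+\tau a_i(t).
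\]
We write $x_{ij}=x_i-x_j$ and $v_{ij}=v_i-v_j$. Two agents are \emph{linked} if $|x_{ij}|\le R$. The flock is \emph{separated} if $|x_{ij}|\ge r$ for all $i\ne j$, where $0<r<R$. By comparing areas, an agent of a separated flock has at most $\Delta=(1+2R/r)^2$ links. Constants in $O(\cdot)$ may depend on $\Delta$.

\begin{definition}[Asymptotic flocking]
A flock flocks asymptotically if $\max_{i,j}|v_{ij}(t)|\to0$ and $\sup_{t,i,j}|x_{ij}(t)|<\infty$.
\end{definition}

\begin{definition}[Margin]
An initial condition has \emph{margin} $s>0$ if all distances are at least $r+s$ and the pairs at distance at most $R-s$ form a connected graph, called the \emph{backbone}. The flock \emph{holds} at step $t$ if it is separated and every backbone pair is linked.
\end{definition}

\subsection{Centralized flocking}
The expert is
\[
a_i^*=\kappa(y-v_i)+f_i,\qquad f_i=-\sum_{j:\,0<|x_{ij}|\le R}U'(|x_{ij}|)\frac{x_{ij}}{|x_{ij}|},
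\]
where $U$ is a potential and $y$ is the mean velocity. For $\kappa=N$ the first term is $-\sum_jv_{ij}$. This is the expert of \cite{tolstaya,tw} before its output is clamped. The forces $f_i$ are local and sum to zero. Let $F$ bound $|f_i|$ over separated flocks. We may take $F=0$ if the potential acts only at distances below $r$.

The expert conserves the mean velocity, so there are two ways to extend it to states visited by a pupil. \emph{Running labels} use $y(t)=\frac1N\sum_iv_i(t)$, as in \cite{tolstaya,tw}. \emph{Frozen labels} use $y(t)=\frac1N\sum_iv_i(0)$. The two agree on the expert's own trajectories.

\begin{assumption}\label{ass}
We have $0<\kappa\tau\le1$. Every initial condition has margin $s$ and satisfies $|v_i(0)-y(0)|\le V$ for all $i$. The horizon $T$ satisfies $2F\tau T/\kappa+6F/\kappa^2\le s/2$.
\end{assumption}

The last condition treats the potential as a perturbation. It is void if $F=0$. For $\kappa=N$, it allows physical times $\tau T$ of order $Ns/F$.

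\subsection{Imitation learning}
Since $f_i$ is local, any decentralized acceleration can be written as
\[
a_i=\kappa(m_i-v_i)+f_i
\]
with $m_i-v_i$ computed locally. We call $m_i(t)$ the \emph{aim} of agent $i$, and we set $m_i(-1)=v_i(0)$. Define
\[
e_i(t)=m_i(t)-y(t),\qquad g_i(t)=m_i(t)-m_i(t-1),\qquad D_{ij}(t)=m_i(t)-m_j(t).
\]
The imitation error is $a_i-a_i^*=\kappa e_i$. Its difference across a link is $\kappa D_{ij}$, which does not involve $y$. A pupil is \emph{clipped} if $|m_i(t)-v_i(0)|\le V$ always. The frozen label lies in this disk, so projecting an aim onto it never increases the error.

A \emph{view} $O_i(t)$ is what agent $i$ computes, by a shared rule, from its memory, its measurements $x_{ij},v_{ij}$ and its neighbors' messages. Views lie in a standard Borel space with a measurable $\Or$ action. They are equivariant under $\Or$ and invariant under translations of the positions and of the velocities. Let $\mathcal A$ be the linear space of measurable equivariant maps from views to $\R^2$. A pupil $\pi\in\mathcal A$ sets $m_i=v_i+\pi(O_i)$.

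\begin{definition}[On-policy loss and excess risk]
Fix a distribution of initial conditions. The loss of $\psi$ on the rollouts of $\pi$ is
\begin{equation}\label{eq:loss}
J(\psi;\pi)=\frac1{NT}\,\E_\pi\sum_{t<T}\sum_i\big|v_i(t)+\psi(O_i(t))-y(t)\big|^2 .
\end{equation}
The \emph{excess risk} of $\pi$ is $\varepsilon=V^{-2}\big(J(\pi;\pi)-\inf_{\psi\in\mathcal A}J(\psi;\pi)\big)$. A clipped pupil is \emph{ideal} if $\varepsilon=0$ for every $T$.
\end{definition}

Up to the factor $\kappa^2$, \eqref{eq:loss} is the mean squared error of the accelerations. The excess risk compares $\pi$ with the best decentralized predictor that has the same view. It does not count the error caused by missing information. Zero excess risk says that refitting $\pi$ to its own rollouts returns $\pi$, which is the fixed-point condition of DAgger.

\section{Equivariant link features}\label{sec:features}

\subsection{From imitation errors to link lengths}
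A \emph{contact} is a maximal run of consecutive steps at which a given pair is linked. If it starts at $t_0$, its \emph{drift} at step $t$ is $\sum_{t'=t_0}^tD_{ij}(t')$.

\begin{lemma}[Small drift keeps the flock together]\label{lem:geo}
Let Assumption~\ref{ass} hold, let $1\le n\le T$, and suppose that the flock holds at steps $0,\dots,n-1$. Suppose that $|D_{ij}(t)|\le A$ for all pairs and all $-1\le t<n$, and that every pair linked at step $n-1$ has drift of norm at most $\Sigma$ at that step. If $\tau\Sigma+3A/\kappa\le s/2$, then the flock holds at step $n$.
\end{lemma}

\subsection{Phases and features}
Fix $\lambda\in(0,\infty]$. We cut each contact into \emph{phases} of levels $0,1,2,\dots$. A phase is \emph{completed} at the first step at which the sum of $D_{ij}$ over the phase has norm at least $\lambda$. If the contact continues, a phase of the next level starts at the next step. For $\lambda=\infty$, each contact is a single phase of level $0$.

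Let $E_k(t)$ be the set of links in a phase of level $k$ at step $t$. Let $S_{ij}(t)$ be the sum of $D_{ij}$ over the steps of the current phase before $t$, so that $|S_{ij}(t)|<\lambda$. The link features are
\[
p_i^k(t)=\sum_{j:\,ij\in E_k(t)}D_{ij}(t-1),\qquad q_i^k(t)=\sum_{j:\,ij\in E_k(t)}S_{ij}(t),\qquad \phi_i^k=p_i^k+q_i^k .
\]
We also let $d_i^k(t)$ be the largest number of level-$k$ links that agent $i$ has had at any one step up to $t$.

These are time-delayed one-hop aggregations. To compute them, agent $i$ tracks its neighbors from one step to the next and receives the single vector $m_j(t-1)-v_j(t)$ from each. The vectors $p_i^k,q_i^k$ are $\Or$ equivariant and translation invariant, so they can serve as channels of ETDAGNN.

The next lemma bounds the drift by the correlation of the error with a local feature. It holds for each rollout, however the graph changes. Write $S_P$ for the sum of $D_{ij}$ over a phase $P$, cut off at the end of the rollout. Write $M_k$ for the number of completed phases of level $k$.

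\begin{lemma}[Drift inequality]\label{lem:key}
Consider a rollout with steps $0\le t<n$ and $|v_i(0)-y(0)|\le V$ for all $i$. Fix a level $k$. Let $W_i(t)$ be at least the number of level-$k$ links of agent $i$ at step $t$, and put $h_i=\phi_i^k+2W_ig_i$.
\begin{enumerate}
\item[(a)] At each step, $\sum_{ij\in E_k}|D_{ij}|^2\le2\sum_i\big(W_i|g_i|^2+e_i\cdot p_i^k\big)$.
\item[(b)] For running labels and $W_i\equiv\Delta$,
\[
\sum_{P\text{ of level }k}|S_P|^2+2\Delta\sum_i|m_i(n-1)-y(n)|^2\le2\Delta NV^2+2\sum_{t,i}e_i\cdot h_i .
\]
\item[(c)] For frozen labels, a clipped pupil, $\lambda<\infty$ and $W_i$ nondecreasing in $t$,
\[
\lambda^2M_k\le8V^2\sum_iW_i(n-1)+2\sum_{t,i}e_i\cdot h_i .
\]
\end{enumerate}
\end{lemma}

\section{Closed-loop analysis}\label{sec:analysis}

\subsection{Stationary points of an arbitrary network}\label{sec:stationary}
In this subsection we use running labels and $\lambda=\infty$. Let $z_i(t)\in\R^2$ be the output of any decentralized network, such as TDAGNN or ETDAGNN. We give it a linear read-out with three weights:
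\begin{equation}\label{eq:readout}
m_i(t)-v_i(t)=\theta_1z_i(t)+\theta_2\big(m_i(t-1)-v_i(t)\big)+\theta_3\phi_i^0(t).
\end{equation}
A rollout is \emph{aborted} at the first step $1\le n\le T$ at which the flock does not hold or
\begin{equation}\label{eq:abort}
\max_i|m_i(n-1)-y(n)|>\kappa s/24 .
\end{equation}
In that case only the steps $t<n$ enter the loss \eqref{eq:loss}. We call $\theta$ \emph{stationary} if the gradient of $\theta'\mapsto J(\theta';\theta)$ vanishes at $\theta'=\theta$. This is the gradient used in supervised training, with the recorded inputs held fixed.

\begin{theorem}[Stationary points]\label{thm:stationary}
Let Assumption~\ref{ass} hold, use running labels, and let $z_i(t)$ be bounded on the recorded steps. If $\theta$ is stationary, then the flock controlled by \eqref{eq:readout} holds at all steps $0,\dots,T$ with probability at least
\[
1-\frac{64\,\Delta NV^2}{\kappa^2s^2}.
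\]
For $\kappa=N$, the failure probability is at most $64\Delta V^2/(Ns^2)$.
\end{theorem}

The value of the loss, the hidden weights and the size of the network do not enter the bound. The network need not be equivariant, but \eqref{eq:readout} is equivariant whenever $z_i$ is.

\subsection{Pupils of small excess risk}
With frozen labels and optimality in a larger class, the dependence on $N$ becomes logarithmic. We call a view \emph{$L$-complete} if it determines, through equivariant or invariant measurable maps, the vectors $v_i(0)-v_i(t)$ and $m_i(t-1)-v_i(t)$ and the features $p_i^k,q_i^k,d_i^k$ for $0\le k<L$ and $\lambda=8V$. These are $2L+2$ vectors and $L$ scalars. The view may contain anything else, up to the entire local history.

\begin{theorem}[Exponentially large flocks]\label{thm:ideal}
Let Assumption~\ref{ass} hold. Use frozen labels and an $L$-complete view, where $L\ge1$ and
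\begin{equation}\label{eq:margin}
s\ge24V\big(1/\kappa+L\tau\big).
\end{equation}
\begin{enumerate}
\item[(a)] Under a clipped pupil of excess risk $\varepsilon$, the flock holds at all steps $0,\dots,T$ with probability at least $1-N^2(2^{-L}+T^2\varepsilon)$.
\item[(b)] If the view determines $t$, then an ideal pupil exists.
\item[(c)] If $F=0$, then under any ideal pupil the flock holds at all steps and flocks asymptotically with probability at least $1-N^22^{-L}$.
\end{enumerate}
\end{theorem}

The expert itself needs a margin of order $V/\kappa$, which is its braking distance. For an ideal pupil and failure probability $\delta$, we can take $L=\lceil\log_2(N^2/\delta)\rceil$. \textbf{Up to a constant factor, decentralization then costs an extra margin of $V\tau\log(N/\delta)$.} This does not depend on the diameter, the spectral gap or the degrees of the communication graph.

\subsection{Training by online gradient descent}
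The preceding theorems assume that training has reached a stationary or nearly optimal pupil. We now remove this assumption for the online gradient version of DAgger. Consider
\[
m_i(t)=\Pi_i\big[m_i(t-1)+H_i(t)\,w_{\ell_i(t)}\big].
\]
The columns of the two-row matrix $H_i(t)$ are local features, with $\|H_i(t)\|_F\le G$. The index $\ell_i(t)\in\{0,\dots,L-1\}$ selects one of $L$ shared weight vectors. We use two settings.
\begin{enumerate}
\item[(A)] The labels are running, $L=1$, $\lambda=\infty$, and $\Pi_i$ is the identity. Episodes are aborted as in Section~\ref{sec:stationary}.
\item[(B)] The labels are frozen, $\lambda=8V\sqrt\Delta$, and $\Pi_i$ is the projection onto the disk of radius $V$ about $v_i(0)$. The index $\ell_i(t)$ is the highest level that a link of agent $i$ has had so far, capped at $L-1$. Episodes are aborted when the flock does not hold.
\end{enumerate}
In both settings, the columns of $H_i$ include $\phi_i^0,\dots,\phi_i^{L-1}$. The other columns are arbitrary. For example, they may be the last hidden layer of a network that is retrained between episodes. Starting from $w=0$, we run $K$ episodes of at most $T$ steps, and after each one we update
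\begin{equation}\label{eq:update}
w_\ell\leftarrow w_\ell-\frac{\eta}{NT}\sum_{(t,i):\ \ell_i(t)=\ell}H_i(t)^\top e_i(t),\qquad \eta=\frac1{2G^2K^{1/3}} .
\end{equation}
In (A), this is a gradient step on the squared loss. In (B), the derivative of the projection is omitted, as for the matching loss of \cite{auer}.

\begin{theorem}[Finite training]\label{thm:ogd}
Let Assumption~\ref{ass} hold and put $\Gamma=NT(\sqrt L\,G/V+\Delta)K^{-1/3}$. For every sequence of $K$ initial conditions, the fraction of aborted episodes is at most
\begin{enumerate}
\item[(a)] $64\Delta NV^2/(\kappa s)^2+\Gamma$ in setting (A);
\item[(b)] $N4^{-L}+\Gamma$ in setting (B), provided $s\ge24V(1/\kappa+\sqrt\Delta\,L\tau)$.
\end{enumerate}
If the initial conditions are i.i.d., the pupil of a uniformly chosen episode fails to hold a fresh flock through step $T$ with probability at most the same bound. This probability is over the training data, the chosen episode and the fresh initial condition.
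\end{theorem}

The proof uses the fact that slowly growing weights force the average gradient to vanish. Angelopoulos et al.\ \cite{geq} call this gradient equilibrium.

\section{Examples}\label{sec:examples}

In this section $U=0$, $r\le R/2$, $0<\kappa\tau\le1$, and the labels are frozen. The agents start on a line at $x_i(0)=(3Ri/4,0)$, which gives margin $R/4$. They use the \emph{full view}. It consists of $t$, the agent's previous view and acceleration, and the unordered list of tuples $(x_{ij}(t),v_{ij}(t),O_j(t-1),a_j(t-1))$ of its neighbors, with continuing links matched to the previous step. This view is $L$-complete for every $L$.

\subsection{Flock size and behavior cloning}
Let $v_i(0)=(0,V\xi_i/2)$, where the $\xi_i$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The \emph{cloning loss} is \eqref{eq:loss} evaluated on the expert's rollouts, with views computed from the accelerations that the expert executed.

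\begin{theorem}[Sharpness]\label{thm:sharp}
In this example, let $n=\lceil8R/(V\tau)\rceil$.
\begin{enumerate}
\item[(a)] If $N\ge16^{n+2}$, then under any ideal pupil the communication graph disconnects by step $n$ with probability at least $1-e^{-16}$.
\item[(b)] Some clipped pupil minimizes the cloning loss for every horizon and yet disconnects the graph by step $n$ with probability at least $1-(63/64)^{\lfloor N/4\rfloor}$.
\end{enumerate}
\end{theorem}

Suppose that $V/\kappa\le R/192$. Then Theorem~\ref{thm:ideal} applies with $L=\lfloor R/(192V\tau)\rfloor$. Together with part (a), this shows that \textbf{the flock size at which ideal imitation breaks down in this example is $\exp\big(\Theta(R/(V\tau))\big)$} as $\tau\to0$. The lower bound concerns the imitator, and it makes no claim about hand-designed controllers.

In contrast, the pupil in part (b) fails with probability above $0.99$ at $N=1200$, however small $\tau$ is. It repeats its previous aim, which is the latching effect studied in \cite{swamy22}. This example needs the previous action among the inputs.

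\subsection{The loss can remain large}\label{sec:floor}
Now let $N$ be even, and give the two halves of the line the velocities $(0,V)$ and $(0,-V)$, so that $y=0$. Under a clipped pupil all speeds are at most $2V$. Hence the views of agent $i$ before step $T$ depend only on agents $j$ with $|i-j|\le C$, where $C$ depends only on $T$ and $V\tau/R$.

Farther than this from the midpoint and the two ends, the view is invariant under a half-turn. Equivariance then forces $m_i=v_i=v_i(0)$. Every clipped pupil therefore has $J(\pi;\pi)\ge V^2(1-O(C/N))$, while doing nothing has loss $V^2$. Theorem~\ref{thm:ideal} applies to this example all the same.

\section{Conclusion}
We showed that on-policy least squares controls the part of the imitation error that changes link lengths, even when the error itself cannot be made small. Under Assumption~\ref{ass}, this gives connectivity and separation at stationary points and along online gradient descent. With frozen labels it covers exponentially large flocks, and our example shows that this size is sharp.

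We have not proved the logarithmic margin for running labels. The theorems also do not cover clamped labels, rollouts that mix in expert actions, long-time effects of the potential, or transfer to another flock size. Our constants are too large to certify the particular experiments in \cite{tw}.

\appendix
\section{Proofs}

Throughout, $\gamma=\kappa\tau\in(0,1]$. We write $e_i^\circ(t)=m_i(t-1)-y(t)$, so that $e_i=e_i^\circ+g_i$ and
\begin{equation}\label{eq:pyth}
|g_i|^2=|e_i^\circ|^2-|e_i|^2+2e_i\cdot g_i .
\end{equation}
For frozen labels and a clipped pupil, $|e_i|,|e_i^\circ|,|g_i|\le2V$ and $|D_{ij}|\le4V$.

\subsection{The deterministic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
The dynamics give
\begin{align}
v_{ij}(t+1)&=(1-\gamma)v_{ij}(t)+\gamma\Big(D_{ij}(t)+\frac{f_i-f_j}{\kappa}\Big),\label{eq:vel}\\
x_{ij}(t+1)-x_{ij}(t)&=\tau D_{ij}(t)+\frac\tau\kappa(f_i-f_j)-\Big(\frac1\kappa-\frac\tau2\Big)\big(v_{ij}(t+1)-v_{ij}(t)\big).\label{eq:pos}
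\end{align}
Since $v_{ij}(0)=D_{ij}(-1)$, equation \eqref{eq:vel} shows that $|v_{ij}(t)|\le u:=A+2F/\kappa$ for $t\le n$. The increment of $x_{ij}$ also equals $\frac\tau2(v_{ij}(t)+v_{ij}(t+1))$, so its norm is at most $\tau u\le u/\kappa$. By the hypothesis and Assumption~\ref{ass},
\[
\tau\Sigma+2F\tau T/\kappa+3u/\kappa\le s .
\]
The existence of a backbone pair gives $R-s\ge r+s$.

Suppose that $i,j$ are linked at step $n-1$, in a contact that starts at $t_0$. Summing \eqref{eq:pos} gives
\[
|x_{ij}(n)-x_{ij}(t_0)|\le\tau\Sigma+2F\tau T/\kappa+2u/\kappa\le s-u/\kappa .
\]
A backbone pair has $t_0=0$, so it is linked at step $n$. For separation, $t_0=0$ gives $|x_{ij}(n)|\ge r$ directly. If $t_0>0$, the pair was unlinked at step $t_0-1$. Then $|x_{ij}(t_0)|\ge R-u/\kappa$, and so $|x_{ij}(n)|\ge R-s\ge r$. Finally, a pair that is unlinked at step $n-1$ has $|x_{ij}(n)|\ge R-u/\kappa\ge r$.
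\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Both $D_{ij}(t-1)$ and $S_{ij}(t)$ are antisymmetric in $i,j$, and $e_i(t)-e_j(t)=D_{ij}(t)$. Counting each link once, we get
\begin{equation}\label{eq:parts}
\sum_ie_i\cdot p_i^k=\sum_{ij\in E_k(t)}D_{ij}(t)\cdot D_{ij}(t-1),\qquad
\sum_ie_i\cdot q_i^k=\sum_{ij\in E_k(t)}D_{ij}(t)\cdot S_{ij}(t).
\end{equation}
Since $D_{ij}(t)-D_{ij}(t-1)=g_i-g_j$, we have
\[
|D_{ij}(t)|^2\le|g_i-g_j|^2+2D_{ij}(t)\cdot D_{ij}(t-1).
\]
Summing over $E_k(t)$ and using $|g_i-g_j|^2\le2|g_i|^2+2|g_j|^2$ proves (a).

For a phase $P$, telescoping gives $|S_P|^2=\sum_{t\in P}\big(2D_{ij}(t)\cdot S_{ij}(t)+|D_{ij}(t)|^2\big)$. We sum over the phases of level $k$ and apply \eqref{eq:parts}, part (a) and \eqref{eq:pyth}:
\begin{equation}\label{eq:master}
\sum_P|S_P|^2\le2\sum_{t,i}W_i\big(|e_i^\circ|^2-|e_i|^2\big)+2\sum_{t,i}e_i\cdot h_i .
\end{equation}

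For (b), let $\bar e=\frac1N\sum_ie_i$. The forces sum to zero, so $y(t+1)=y(t)+\gamma\bar e(t)$. Therefore
\[
\sum_i|e_i^\circ(t+1)|^2=\sum_i|e_i(t)|^2-\gamma(2-\gamma)N|\bar e(t)|^2\le\sum_i|e_i(t)|^2 .
\]
The first term on the right of \eqref{eq:master} is thus at most $2\Delta\sum_i(|e_i^\circ(0)|^2-|e_i^\circ(n)|^2)$. Since $|e_i^\circ(0)|\le V$, this proves (b).

For (c), we have $e_i(t)=e_i^\circ(t+1)$. With $W_i(-1)=0$, summation by parts gives
\[
\sum_{t<n}W_i(t)\big(|e_i^\circ(t)|^2-|e_i^\circ(t+1)|^2\big)\le\sum_{t<n}\big(W_i(t)-W_i(t-1)\big)|e_i^\circ(t)|^2\le4V^2W_i(n-1).
\]
Each completed phase contributes at least $\lambda^2$ to the left side of \eqref{eq:master}.
\end{proof}

\subsection{Stationary points}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Put $B=\kappa s/24$. The claimed failure bound is $\Delta NV^2/(9B^2)$. Since $\Delta\ge9$, we may assume that $V\le B$. The flock is separated at all recorded steps, so Lemma~\ref{lem:key}(b) applies with $k=0$ and $h_i=\phi_i^0+2\Delta g_i$.

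Consider a rollout aborted at step $n$. If \eqref{eq:abort} holds at $n$, the left side of Lemma~\ref{lem:key}(b) is at least $2\Delta B^2\ge18B^2$. Otherwise $|e_i^\circ(t)|\le B$ for all $i$ and all $0\le t\le n$, and the flock does not hold at step $n$. Then $|D_{ij}(t)|\le2B$ for $-1\le t<n$. By Lemma~\ref{lem:geo} with $A=2B$ and $\Sigma=s/(4\tau)$, some contact $P$ that includes step $n-1$ has $|S_P|>s/(4\tau)\ge6B$. The left side is again at least $18B^2$. Hence every rollout satisfies
\begin{equation}\label{eq:pathwise}
9B^2\,\ind\{\text{aborted}\}\le\Delta NV^2+\sum_{t,i}e_i\cdot(\phi_i^0+2\Delta g_i).
\end{equation}

The three features in \eqref{eq:readout} are bounded on the recorded steps, so $J(\cdot\,;\theta)$ is a finite quadratic function. Stationarity says that $\E\sum_{t,i}e_i\cdot b_i=0$ for each of these features $b_i$. The same then holds for their linear combination
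\[
g_i=\theta_1z_i+(\theta_2-1)\big(m_i(t-1)-v_i(t)\big)+\theta_3\phi_i^0 .
\]
Taking expectations in \eqref{eq:pathwise} bounds the probability of aborting by $\Delta NV^2/(9B^2)$. A flock whose rollout is not aborted holds through step $T$.
\end{proof}

\subsection{Pupils of small excess risk}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
(a) Write $\langle b,b'\rangle=\frac1{NT}\E\sum_{t,i}b_i\cdot b_i'$, with norm $\|\cdot\|$. Let $h\in\mathcal A$ be bounded on the rollouts. For all $c\in\R$,
\[
2c\langle e,h\rangle+c^2\|h\|^2=J(\pi+ch;\pi)-J(\pi;\pi)\ge-\varepsilon V^2 .
\]
Minimizing over $c$ gives
\begin{equation}\label{eq:orth}
|\langle e,h\rangle|\le V\sqrt\varepsilon\,\|h\| .
\end{equation}

Fix $k<L$. Apply Lemma~\ref{lem:key}(c) with $n=T$ and $W_i=d_i^k$, and put $\omega_k=\E\sum_id_i^k(T-1)$. The vector $g_i=\pi(O_i)-(m_i(t-1)-v_i(t))$ is an equivariant function of the view, and hence so is $h_i=\phi_i^k+2d_i^kg_i$. Moreover
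\[
|h_i|\le(4V+8V+4V)\,d_i^k=16V d_i^k .
\]
Since $d_i^k\le N$, it follows that $\|h\|^2\le256V^2\omega_k$. By \eqref{eq:orth} and the inequality of arithmetic and geometric means,
\[
2\,\E\sum_{t,i}e_i\cdot h_i\le32V^2NT\sqrt{\varepsilon\omega_k}\le8V^2\omega_k+32V^2N^2T^2\varepsilon .
\]
With $\lambda^2=64V^2$, the lemma yields
\[
\E M_k\le\tfrac14\omega_k+\tfrac12N^2T^2\varepsilon .
\]

Clearly $\omega_0\le N^2$. For $k\ge1$, each phase of level $k$ follows its own completed phase of level $k-1$ and involves two agents. Thus $\omega_k\le2\E M_{k-1}$. Iterating,
\[
\Pr(M_{L-1}\ge1)\le\E M_{L-1}\le N^2\big(2^{-L}+T^2\varepsilon\big).
\]
If $M_{L-1}=0$, each contact has at most $L$ phases. Every partial sum within a phase has norm at most $\lambda+4V=12V$, so all drifts have norm at most $12VL$. By \eqref{eq:margin}, Lemma~\ref{lem:geo} applies with $A=4V$ and $\Sigma=12VL$. Induction on $n$ shows that the flock holds through step $T$.

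(b) We construct the pupil one step at a time, as in forward training \cite{forward}. Its rules before step $t$ determine the law of the views at step $t$. Let $I$ be a uniform agent and let $Q$ be uniform on $\Or$, independent of each other and of the flock. Choose a version of
\begin{equation}\label{eq:bayes}
\chi_t(o)=\E\big[Q(y-v_I(0))\mid QO_I(t)=o\big]
\end{equation}
with $|\chi_t|\le V$. The joint law of the two random elements in \eqref{eq:bayes} is $\Or$ invariant. By Fubini's theorem, $o\mapsto\int_{\Or}Q'^{-1}\chi_t(Q'o)\,dQ'$ is another version, and it is exactly equivariant.

Use this version and set $m_i(t)=v_i(0)+\chi_t(O_i(t))$. This defines a clipped pupil in $\mathcal A$. Applying $Q$ does not change the squared error of an equivariant predictor, so $\chi_t$ minimizes the contribution of step $t$ to \eqref{eq:loss}. Hence $\varepsilon=0$ for every $T$. By uniqueness of conditional expectations and induction on $t$, every ideal pupil for this view agrees with this one almost surely.

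(c) Let $T\to\infty$ in the proof of (a). With probability at least $1-N^22^{-L}$, no phase of level $L-1$ is ever completed. On this event the flock always holds, and all distances are at most $NR$.

By \eqref{eq:orth}, $\langle e,g\rangle=\langle e,p^k\rangle=0$ for every $T$ and every $k<L$. Summing \eqref{eq:pyth} gives $\E\sum_{t,i}|g_i|^2\le NV^2$. Lemma~\ref{lem:key}(a) with $W_i=N$ then gives
\[
\E\sum_{t=0}^\infty\ \sum_{ij\in E_k(t)}|D_{ij}(t)|^2\le2N^2V^2\qquad(k<L).
\]
On the event above, every backbone pair is always a link of level below $L$. So $D_{ij}(t)\to0$ almost surely on this event for each backbone pair. Since the forces vanish, \eqref{eq:vel} gives $v_{ij}(t)\to0$. The backbone is connected, so the same holds for all pairs.
\end{proof}

\subsection{Online gradient descent}

\begin{proof}[Proof of Theorem~\ref{thm:ogd}]
Let $B=\kappa s/24$ in (A), where as before we may assume $V\le B$. Let $B=2V$ in (B). In both settings $|e_i^\circ|\le B$ at all recorded steps.

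Within an episode, let $[b]_\ell$ be $(NT)^{-1}$ times the sum of $b_i(t)$ over the recorded pairs $(t,i)$ with $\ell_i(t)=\ell$. Put $[b]=\sum_\ell[b]_\ell$. A bar denotes the average over the $K$ episodes. The update \eqref{eq:update} is $w_\ell\leftarrow w_\ell-\eta\nabla_\ell$ with $\nabla_\ell=[H^\top e]_\ell$. By Cauchy--Schwarz, $|\nabla_\ell|^2\le G^2[|e|^2]_\ell$.

Let $\tilde m_i$ be the aim before $\Pi_i$ is applied. Then $e_i\cdot(\tilde m_i-m_i)\ge0$, because $\Pi_i$ projects onto a convex set that contains $y$. Hence $\nabla_\ell\cdot w_\ell\ge[e\cdot g]_\ell$, and one update changes $|w_\ell|^2$ by at most
\begin{equation}\label{eq:step}
-2\eta[e\cdot g]_\ell+\eta^2G^2[|e|^2]_\ell .
\end{equation}
By \eqref{eq:pyth}, $2e_i\cdot g_i\ge|e_i|^2-B^2$. Also $\eta G^2\le\frac12$. Summing \eqref{eq:step} over $\ell$ and over the episodes, the final weights satisfy
\[
\sum_\ell|w_\ell|^2+\frac{\eta K}{2}\,\overline{[|e|^2]}\le\eta KB^2 .
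\]

We draw two consequences. First, $\overline{\nabla_\ell}=-w_\ell/(\eta K)$. Summing over $\ell$ the coordinate that belongs to the column $\phi^k$ gives
\[
\overline{[e\cdot\phi^k]}\le B\sqrt{L/(\eta K)}=\sqrt{2L}\,BGK^{-1/3}.
\]
Second, we sum \eqref{eq:step} over $\ell\ge k$ and over the episodes. Using $|w_\ell|^2\ge0$ and $\overline{[|e|^2]}\le2B^2$, we get
\[
\sum_{\ell\ge k}\overline{[e\cdot g]_\ell}\le\eta G^2B^2=\tfrac12B^2K^{-1/3}.
\]
Put $W_i=\Delta\ind\{\ell_i\ge k\}$ and $h_i=\phi_i^k+2W_ig_i$. The two bounds combine to give
\begin{equation}\label{eq:defect}
NT\,\overline{[e\cdot h]}\le\zeta:=NT\big(\sqrt{2L}\,BG+\Delta B^2\big)K^{-1/3}\qquad(0\le k<L).
\end{equation}

(a) Inequality \eqref{eq:pathwise} holds for any pupil. We average it over the episodes and use \eqref{eq:defect}. Since $V\le B$, we have $\zeta/(9B^2)\le\Gamma$.

(b) The flock is separated at the recorded steps, so the weights $W_i$ satisfy the hypotheses of Lemma~\ref{lem:key}(c). Their sum over $i$ is $\Delta N$ for $k=0$ and at most $2\Delta M_{k-1}$ for $k\ge1$. With $\lambda^2=64V^2\Delta$, the lemma and \eqref{eq:defect} give
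\[
\overline{M_0}\le\frac N8+\frac{\zeta}{32V^2\Delta},\qquad
\overline{M_k}\le\frac14\overline{M_{k-1}}+\frac{\zeta}{32V^2\Delta}.
\]
Thus $\overline{M_{L-1}}\le N4^{-L}+\zeta/(24V^2\Delta)\le N4^{-L}+\Gamma$. In an episode with $M_{L-1}=0$, all drifts have norm at most $L(\lambda+4V)\le12V\sqrt\Delta\,L$. By Lemma~\ref{lem:geo} with $A=4V$, such an episode is not aborted.

For i.i.d.\ initial conditions, the pupil of each episode is independent of that episode's initial condition. Taking expectations in (a) and (b) gives the last statement.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) The ideal pupil is given by \eqref{eq:bayes}. Its view reveals the direction of the initial line, and $y-v_i(0)$ is perpendicular to this line. Hence all aims are vertical. The horizontal coordinates never change, and only consecutive agents can be linked. It suffices to show that some link breaks by step $n$.

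Call the initial positions and velocities, relative to agent $i$, of the agents $j$ with $|j-i|\le t+1$ its \emph{window} at step $t$. By induction on $t$, the view $O_i(t)$ is a function of the window. Conversely, if no link has broken so far, the window can be read off the view. For windows of $2t+3$ agents, the conditional expectation of $y-v_i(0)$ given the window does not depend on $i$. It is also equivariant under the reflections that preserve the line, because the $\xi_j$ are i.i.d.\ and symmetric. So, for such windows and as long as no link has broken, \eqref{eq:bayes} equals this conditional expectation.

Suppose that $\xi_{i-n}=\dots=\xi_i=0$ and $\xi_{i+1}=\dots=\xi_{i+n+1}=1$, and that no link breaks before step $n$. Fix $t<n$, put $\rho=t+1$, and measure vertical velocities in units of $V/2$.

Agent $i$ sees $\rho+1$ agents at its own initial velocity and $\rho$ agents one unit higher. These two values are either $(0,1)$ or $(-1,0)$. The likelihoods are $2^{-\rho-1}4^{-\rho}$ and $4^{-\rho-1}2^{-\rho}$, so the posterior probabilities are $\frac23$ and $\frac13$. The unseen velocities have mean zero. Hence
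\[
m_i(t)=\frac23\cdot\frac\rho N+\frac13\Big(1-\frac{\rho+1}N\Big)=\frac13+\frac{\rho-1}{3N}.
\]
Agent $i+1$ sees $\rho$ low and $\rho+1$ high velocities, so its posterior probabilities are $\frac13$ and $\frac23$. Hence
\[
m_{i+1}(t)=1+\frac13\Big(\frac{\rho+1}N-1\Big)-\frac23\cdot\frac\rho N=\frac23-\frac{\rho-1}{3N}.
\]
Since $\rho\le n\le N/8$, the difference is at least $\frac14$, which is $V/8$ in the original units. The relative velocity starts at $V/2$, so by \eqref{eq:vel} it stays at least $V/8$ through step $n$. The vertical offset at step $n$ is then at least $n\tau V/8\ge R$. The horizontal offset is positive, so the link is broken.

A given block of $2n+2$ consecutive agents has the required pattern with probability $8^{-(n+1)}$. Since $2n+2\le2^{n+1}$, there are at least $16\cdot8^{n+1}$ disjoint blocks. The probability that none has the pattern is at most $e^{-16}$.

(b) Let the pupil act ideally at step $0$, and set $m_i(t)=m_i(t-1)$ afterwards. This pupil is clipped and equivariant. It minimizes the cloning loss at step $0$. At later steps it has zero cloning loss, because the expert's previous aim is $y$.

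In closed loop, its aims never change after step $0$. Consider four consecutive agents with the pattern $0,0,1,1$. By the computation above with $\rho=1$, the aims of the middle two differ by at least $V/8$ at every step, so their link breaks by step $n$. The motion is again vertical, so this disconnects the graph. Each of $\lfloor N/4\rfloor$ disjoint blocks has this pattern independently with probability $1/64$.
\end{proof}

\end{document}
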